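# Sharp PAC-Bayesian prediction in sparse additive models at every noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction in high-dimensional additive models when the distribution of the covariates is arbitrary. We prove an oracle inequality in probability which has leading constant one and no $\log n$ factor. Its main feature is that the complexity of a model is multiplied by the noise level, while the size of the regression function multiplies only a logarithmic quantity. Lower bounds show that the terms of the remainder are needed. As a consequence, we obtain the minimax rate of sparse additive Sobolev regression over all designs.

**Contents.** 1. Introduction. 2. PAC-Bayesian prediction. 3. Lower bounds. 4. Proofs.

## 1. Introduction

A sparse additive model explains a response by a few univariate functions of $p$ covariates, where $p$ may far exceed the sample size $n$. Penalized estimators have been analysed by Meier, van de Geer and Bühlmann (2009), Koltchinskii and Yuan (2010), Raskutti, Wainwright and Yu (2012) and Tan and Zhang (2019). Their fast rates rest on independence or compatibility conditions. The recent work of Ferrere, Gamboa and Loubes (2026) on dependent designs assumes a joint density bounded above and below.

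Guedj and Alquier (2013) showed that prediction needs no such condition. They compete with expansions $\psi_\theta$ in a bounded dictionary, with $\|\theta\|_1\le C$. If $\theta$ involves $s$ covariates and $M$ coefficients, their Theorem 2.1 bounds the excess risk of a Gibbs estimator, with probability $1-2\varepsilon$, by a multiple of
$$
\|\psi_\theta-\psi^\star\|^2+\frac{s\log(p/s)+M\log n+\log(1/\varepsilon)}{n}. \tag{1.1}
$$
This bound loses in three places. The approximation error is inflated by a constant. The dimension carries a factor $\log n$. Finally, the whole complexity is multiplied by a constant of order at least $C^2$, however small the noise variance $\sigma^2$ is. The last loss can be the largest, since $C$ grows like $s$ for $s$ components of unit size.

With a deterministic design, oracle inequalities with leading constant one and remainder proportional to $\sigma^2$ are well known (Rigollet and Tsybakov, 2011; Dai, Rigollet and Zhang, 2012). See also Suzuki (2012) for additive models in that setting. With an arbitrary random design, leading constant one has been obtained in probability by Audibert (2007), Lecué and Rigollet (2014), Wintenberger (2017), van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2023) and Mourtada, Vaškevičius and Zhivotovskiy (2021, 2023). It has been obtained in expectation by Gerchinovitz (2013) and Høgsgaard, Rebeschini and Wegel (2026), among others. In these random design results, the complexity is multiplied by a bound on the squared size of the response or of the predictors. For unconstrained linear classes this cannot be avoided, even without noise (Mourtada et al., 2021, Proposition 2).

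Under an $\ell^1$ constraint, the "optimistic" bounds of Kivinen and Warmuth (1997), Srebro, Sridharan and Tewari (2010) and Foygel and Srebro (2011) do improve with small noise. However, they decay like $n^{-1/2}$ for fixed $\sigma>0$. Mourtada and Rosasco (2022) separate the noise level from the size of the signal for ridge regression, in expectation and in one well-specified model.

We remove the three losses in (1.1) at once. For Gaussian noise, our result implies
$$
\|\hat\psi-\psi^\star\|\le\|\psi_\theta-\psi^\star\|+\mathcal D\sqrt{\frac{\sigma^2\,[s\log(ep/s)+M]+C^2\log(epM)+(\sigma^2+C^2)\log(2/\varepsilon)}{n}},
$$
where $\mathcal D$ is a numerical constant. To our knowledge, no such inequality was available for arbitrary random designs.

Our estimator differs from that of Guedj and Alquier. It couples two Gibbs distributions. The first lives on models, has temperature of order $\sigma^2$, and sees each response before deciding which part of the prediction error is signal. The second lives on the dictionary, makes the predictions, and learns from that part only. This coupling is the main new idea.

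Several ingredients are borrowed. The second distribution is the exponentiated gradient rule of Kivinen and Warmuth (1997). Quadratic corrections that yield deviation bounds come from Wintenberger (2017) and van der Hoeven et al. (2023). To remove $\log n$, we combine leverage scores (Forster and Warmuth, 2002), linearly growing weights (Lacoste-Julien, Schmidt and Bach, 2012) and the reverse martingale argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy (2023). The contribution is statistical: the estimator sums over all models, and we claim no efficient implementation.

Section 2 defines the estimator and states the oracle inequalities. Section 3 discusses their optimality. All proofs are in Section 4.

## 2. PAC-Bayesian prediction

Let $(\mathbf X_t,Y_t)_{t=1}^n$ be i.i.d. in $(-1,1)^p\times\mathbb R$, with $Y_t=\psi^\star(\mathbf X_t)+\xi_t$ and $\mathbb E[\xi_1|\mathbf X_1]=0$. Write $\|\cdot\|$ for the $L^2$ norm under the law of $\mathbf X_1$. The risk $R(\psi)=\mathbb E[Y_1-\psi(\mathbf X_1)]^2$ satisfies $R(\psi)-R(\psi^\star)=\|\psi-\psi^\star\|^2$. We work under two assumptions.

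**(A1)** There are $\sigma>0$ and $L\ge0$ such that $\mathbb E[e^{\lambda\xi_1}|\mathbf X_1]\le e^{\sigma^2\lambda^2}$ whenever $2L|\lambda|\le1$.

**(A2)** $\|\psi^\star\|_\infty\le C$ for some $C>0$.

The Bernstein moment condition of Guedj and Alquier implies (A1) with the same $\sigma$ and $L$, as one sees by expanding the exponential. We do not require $\psi^\star$ to be additive. The *noise level* is
$$
v=\sigma^2+L(L+C).
$$
For Gaussian or sub-Gaussian noise we may take $L=0$, so that $v=\sigma^2$.

**Models and priors.** Let $(\varphi_k)_{k\ge1}$ be a dictionary of measurable functions with $|\varphi_k|\le1$, and put $\psi_\theta(\mathbf x)=\sum_{j,k}\theta_{jk}\varphi_k(x_j)$. A model is a tuple $\mathbf m=(m_1,\dots,m_p)$ of finite subsets of $\mathbb N^*$. Set
$$
S(\mathbf m)=\{j:m_j\ne\emptyset\},\qquad |\mathbf m|=\sum_j|m_j|,\qquad
\mathcal B_{\mathbf m}=\{\theta:\ \|\theta\|_1\le C,\ \theta_{jk}=0\text{ if }k\notin m_j\}.
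$$
For $I=\{k_1<\dots<k_l\}$ and $k_0=0$, let $\kappa(I)=\sum_{i=1}^l\log\big(e(k_i-k_{i-1})\big)$. The complexity of a model is
$$
N(\mathbf m)=|S(\mathbf m)|\log\frac{ep}{|S(\mathbf m)|}+\sum_{j\in S(\mathbf m)}\kappa(m_j),
$$
with $N=0$ for the empty model. Note that $|\mathbf m|\le N(\mathbf m)$ and $\kappa(\{1,\dots,l\})=l$. By concavity, $\kappa(I)\le|I|\log(eK/|I|)$ when $I\subset\{1,\dots,K\}$.

The prior on models is $\pi(\mathbf m)\propto e^{-2N(\mathbf m)}$. With $\zeta$ the Riemann function, $\sum_{I\ne\emptyset}e^{-2\kappa(I)}=\sum_{l\ge1}(\zeta(2)/e^2)^l\le1/2$. Since $\binom ps\le(ep/s)^s$, the normalizing constant is at most $2$, and
$$
\log(1/\pi(\mathbf m))\le2N(\mathbf m)+1. \tag{2.1}
$$

A second prior $\nu$ gives mass $1/3$ to the zero function and mass $1/(3pk(k+1))$ to each of the functions $\mathbf x\mapsto\pm C\varphi_k(x_j)$, regarded as distinct atoms. The associated entropy is
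$$
H(\theta)=1+\sum_{j,k}\frac{|\theta_{jk}|}{C}\log\Big(1+\frac{pk^2|\theta_{jk}|}{C}\Big).
$$
Let $\theta\in\mathcal B_{\mathbf m}$ and let $K$ be the largest index used by $\mathbf m$ (zero for the empty model). Since $\log\max I\le\kappa(I)$, and $s\log(ep/s)\ge\log(ep)$ for $1\le s\le p$,
$$
H(\theta)\le1+\log(1+pK^2)\le1+2N(\mathbf m). \tag{2.2}
$$
Thus $H$ is only logarithmic in the size of the dictionary, whatever the number of nonzero coefficients.

**The estimator.** Put $w_t=t/n$. A *forecaster* is a sequence $a=(a_t)_{t\le n}$ of functions bounded by $C$, where $a_t$ depends only on the first $t-1$ observations. Given a forecaster and real numbers $r_1,r_2,\dots$, called residuals, define
$$
u_t(\theta)=\psi_\theta(\mathbf X_t)-a_t(\mathbf X_t),\qquad
F_t(\theta)=\sum_{i\le t}w_i\Big[r_iu_i(\theta)-\tfrac14u_i(\theta)^2\Big],\qquad
F_t^{\mathbf m}=\max_{\mathcal B_{\mathbf m}}F_t .
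$$
Let $\theta_t^{\mathbf m}$ be the maximizer of least Euclidean norm. With $0/0=0$, introduce the leverages
$$
h_t^{\mathbf m}=\sup_{\theta\in\mathcal B_{\mathbf m}}\frac{w_t\psi_\theta(\mathbf X_t)^2}{\sum_{i\le t}w_i\psi_\theta(\mathbf X_i)^2}\in[0,1],\qquad
\Lambda_t^{\mathbf m}=\sum_{i\le t}w_ih_i^{\mathbf m}.
$$
By homogeneity, the supremum may be taken over the span of $\mathcal B_{\mathbf m}$. The Gibbs distribution on models at temperature $\beta$ is
$$
\rho_t(\mathbf m)=\frac{\pi(\mathbf m)\exp(F_t^{\mathbf m}/\beta-\Lambda_t^{\mathbf m})}{W_t},\qquad
W_t=\sum_{\mathbf m}\pi(\mathbf m)\exp(F_t^{\mathbf m}/\beta-\Lambda_t^{\mathbf m}),
$$
so that $W_0=1$. We write $F_t^{\mathbf m}(r)$ and $W_t(r)$ when the last residual $r_t$ is replaced by $r$. Each $F_t^{\mathbf m}(r)$ is convex in $r$, and is bounded uniformly in $\mathbf m$ for fixed $r$. Hence $\log W_t(\cdot)$ is finite and convex.

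Set $\beta_0=64(v+C^2)$ and $\beta_1=64v$. We define forecasters $a^0,a^1,\dots$ recursively, each with its own residuals.

* **The forecaster $a^0$** uses $\beta=\beta_0$ and
$$
a_t=\sum_{\mathbf m}\rho_{t-1}(\mathbf m)\,\psi_{\theta_{t-1}^{\mathbf m}},\qquad r_t=Y_t-a_t(\mathbf X_t).
$$

* **The forecaster $a^\ell$, $\ell\ge1$,** uses $\beta=\beta_1$ and $\eta=\eta_\ell=2^{-\ell-1}C^2/(v+C^2)$. It predicts
$$
a_t=\int f\,\mu_t(\mathrm df),\qquad \mu_t(\mathrm df)\propto\exp\Big(\frac{\eta}{C^2}\sum_{i<t}w_iz_if(\mathbf X_i)\Big)\nu(\mathrm df).
$$
After observing $(\mathbf X_t,Y_t)$, it splits its error as $Y_t-a_t(\mathbf X_t)=r_t+z_t$, where
$$
r_t=\operatorname*{arg\,min}_{r\in\mathbb R}\Big\{\beta_1\log W_t(r)+\frac{\eta w_t}2\big(Y_t-a_t(\mathbf X_t)-r\big)^2\Big\}. \tag{2.3}
$$

For two forecasters $a$ and $g$, let
$$
G_t(a,g)=\sum_{i\le t}w_i\Big[\big(Y_i-a_i(\mathbf X_i)\big)(g_i-a_i)(\mathbf X_i)-\tfrac14(g_i-a_i)(\mathbf X_i)^2\Big].
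$$
We mix the forecasters and then average over time:
$$
\bar a_t=\frac{\sum_{\ell\ge0}2^{-\ell-1}e^{G_{t-1}(\bar a,a^\ell)/\beta_0}\,a_t^\ell}{\sum_{\ell\ge0}2^{-\ell-1}e^{G_{t-1}(\bar a,a^\ell)/\beta_0}},\qquad
\hat\psi=\frac2{n+1}\sum_{t=1}^nw_t\bar a_t. \tag{2.4}
$$
The estimator $\hat\psi$ is an additive function. Its only tuning parameters are $v$ and $C$.

**Theorem 2.1.** *Assume (A1) and (A2). For every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*
$$
R(\hat\psi)\le\inf_{\mathbf m}\inf_{\theta\in\mathcal B_{\mathbf m}}\left\{R(\psi_\theta)+\mathcal D\left[\frac{vN(\mathbf m)+C^2H(\theta)}n+\Delta(\mathbf m,\theta)+\frac{(v+C^2)\log(2/\varepsilon)}n\right]\right\},
$$
*where $\mathcal D$ is a numerical constant and*
$$
\Delta(\mathbf m,\theta)=\min\left\{C\,\|\psi_\theta-\psi^\star\|\sqrt{\frac{H(\theta)}n},\ \frac{C^2N(\mathbf m)}n\right\}.
$$

Each entry of the minimum has a simple consequence. With the second entry and (2.2), the remainder is at most of order $(v+C^2)[N(\mathbf m)+\log(2/\varepsilon)]/n$. This already gives the bounds of Theorems 2.1 and 2.3 of Guedj and Alquier with leading constant one and without $\log n$.

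With the first entry, completing the square gives, for another numerical constant,
$$
\|\hat\psi-\psi^\star\|\le\inf_{\mathbf m}\inf_{\theta\in\mathcal B_{\mathbf m}}\left\{\|\psi_\theta-\psi^\star\|+\mathcal D\sqrt{\frac{vN(\mathbf m)+C^2H(\theta)+(v+C^2)\log(2/\varepsilon)}n}\right\}. \tag{2.5}
$$
The product $C^2N(\mathbf m)$ has disappeared. When $L>0$, the term $vN(\mathbf m)$ still contains $LC\,N(\mathbf m)$, and we do not claim that this dependence on $L$ is optimal.

We now turn to the ellipsoids
$$
\mathcal W(\alpha,d)=\Big\{\sum_k\theta_k\varphi_k:\ \sum_kk^{2\alpha}\theta_k^2\le d\Big\},\qquad\alpha>1/2 .
$$
They are Sobolev balls when the dictionary is the trigonometric system $\varphi_1=1$, $\varphi_{2k}(t)=\cos(\pi kt)$, $\varphi_{2k+1}(t)=\sin(\pi kt)$.

**Theorem 2.2.** *Assume (A1). Let $\psi^\star(\mathbf x)=\sum_{j\in S^\star}\psi_j^\star(x_j)$, with $|S^\star|=s\ge1$ and $\psi_j^\star\in\mathcal W(\alpha_j,d_j)$. Let $C\ge5\sum_{j\in S^\star}\sqrt{\zeta(2\alpha_j)d_j}$. Then, with probability at least $1-\varepsilon$,*
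$$
\begin{aligned}
R(\hat\psi)-R(\psi^\star)\le\mathcal D\Bigg\{&\sum_{j\in S^\star}d_j^{\frac1{2\alpha_j+1}}\Big(\frac vn\Big)^{\frac{2\alpha_j}{2\alpha_j+1}}+\frac{vs\log(ep/s)}n\\
&+\frac Cn\sum_{j\in S^\star}\sqrt{d_j}\,\log\Big(e+\frac{p\sqrt{d_j}}C\Big)+\frac{(v+C^2)\log(2/\varepsilon)}n\Bigg\},
\end{aligned}
$$
*where $\mathcal D$ depends only on $\min_j\alpha_j$ and $\max_j\alpha_j$.*

The estimator adapts to $S^\star$, the $\alpha_j$ and the $d_j$. Theorem 2.2 of Guedj and Alquier has an extra logarithm in the first term, requires $\alpha_j\ge1$, and has a constant that depends on $C$ and on an upper bound for the joint density. Here the design need not have a density. In exchange, we ask for a radius $C$ larger by a factor of at most five.

Finally, the noise level need not be known.

**Theorem 2.3.** *Assume (A1), (A2) and $v\le C^2$. There is an estimator, tuned with $C$ only, which satisfies Theorem 2.1 after $C^2\log\log(3+N(\mathbf m))/n$ is added inside the square brackets.*

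## 3. Lower bounds

In this section the dictionary is trigonometric. Let $\mathcal P(s,\alpha,d,\sigma)$ be the set of distributions with an arbitrary design, independent $\mathcal N(0,\sigma^2)$ noise, and an additive regression function having at most $s$ nonzero components, each in $\mathcal W(\alpha,d)$.

**Theorem 3.1.** *Let $\alpha>1/2$, $1\le s\le p$ and $n\ge\max(1,\sigma^2/d)\log(ep/s)$. Up to constants depending only on $\alpha$,*
$$
\inf_{\tilde\psi}\sup_{\mathcal P(s,\alpha,d,\sigma)}\mathbb E\|\tilde\psi-\psi^\star\|^2\asymp
s\,d^{\frac1{2\alpha+1}}\Big(\frac{\sigma^2}n\Big)^{\frac{2\alpha}{2\alpha+1}}+\frac{\sigma^2s\log(ep/s)}n+\frac{d\,s^2\log(ep/s)}n .
$$
*The rate is attained by $\hat\psi$ with $v=\sigma^2$ and $C=5s\sqrt{\zeta(2\alpha)d}$.*

The first two terms form the classical rate for independent covariates (Raskutti et al., 2012). The third corresponds to $C^2H(\theta)/n$, and is the whole price of an arbitrary design.

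The term $\Delta$ comes from misspecification. The next result shows that it is needed even without noise. The construction is in the spirit of the lower bounds of Tsybakov (2003) and Srebro et al. (2010).

**Theorem 3.2.** *Let $1\le s<p$ and $n\ge2s^2\log(ep/s)$, and put $\Delta_0=C^2s\log(ep/s)/n$. For every estimator $\tilde\psi$, there are a distribution satisfying (A2) with $\xi_1=0$, a model $\mathbf m$ and a vector $\theta\in\mathcal B_{\mathbf m}$ such that*
$$
N(\mathbf m)\le4s\log(ep/s),\qquad H(\theta)\le2\log(ep/s),\qquad\|\psi_\theta-\psi^\star\|^2\le4s\Delta_0,
$$
*and $\mathbb ER(\tilde\psi)-R(\psi_\theta)\ge c\Delta_0$, where $c>0$ is numerical.*

In this example both entries of the minimum defining $\Delta(\mathbf m,\theta)$ are $O(\Delta_0)$. As $\sigma\to0$ with $L=0$ and $\varepsilon$ fixed, the other terms of the remainder are $O(\Delta_0/s)$. So neither entry can be multiplied by a factor tending to zero. As in Theorem 2.1, $\psi^\star$ need not be additive here.

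## 4. Proofs

Throughout, $x>0$, and $\mathcal D$ may change from line to line. We write $\mathbb E_t$ for the expectation given $\mathbf X_t$ and the first $t-1$ observations. For a forecaster $a$, set
$$
y_t=\psi^\star(\mathbf X_t)-a_t(\mathbf X_t),\qquad\mathcal E(a)=\sum_{t=1}^nw_t\|a_t-\psi^\star\|^2 .
$$
A fixed function is identified with a constant forecaster. Since $v\ge\max(\sigma^2,LC,L^2)$, assumption (A1) gives
$$
\mathbb E_te^{\lambda\xi_t}\le e^{v\lambda^2}\qquad\text{for }|\lambda|\le\frac{\max(C,\sqrt v)}{2v}. \tag{4.1}
$$
This is the only property of the noise that we use. It remains true when $v$ is increased.

We prove five lemmas and then deduce the theorems. The first lemma explains the absence of $\log n$.

**Lemma 4.1.** *For each $\mathbf m$, with probability at least $1-e^{-x}$, we have $\Lambda_n^{\mathbf m}\le64|\mathbf m|+16x$.*

*Proof.* Fix $k\ge0$ with $2^k\le n$. Put $I_k=\{t\le n:2^k\le t<2^{k+1}\}$ and $t_k=\lceil2^{k-1}\rceil$. For $t\in I_k$, let
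$$
\tilde h_t=\sup_{\theta\in\mathcal B_{\mathbf m}}\frac{\psi_\theta(\mathbf X_t)^2}{\sum_{i=t_k}^t\psi_\theta(\mathbf X_i)^2}.
$$
Since $w_i\ge w_t/4$ for $i\ge t_k$, we have $h_t^{\mathbf m}\le4\tilde h_t$.

The number $\tilde h_t$ is the last diagonal entry of the orthogonal projector onto the span of the vectors $(\psi_\theta(\mathbf X_i))_{t_k\le i\le t}$, $\theta\in\mathcal B_{\mathbf m}$. This projector has trace at most $|\mathbf m|$. Let $\mathcal G_t$ be generated by the multiset $\{\mathbf X_{t_k},\dots,\mathbf X_t\}$ and by $\mathbf X_{t+1},\dots,\mathbf X_n$. Exchangeability gives
$$
\mathbb E[\tilde h_t|\mathcal G_t]\le\frac{|\mathbf m|}{t-t_k+1}.
$$
Moreover, $\tilde h_{t'}$ is $\mathcal G_t$-measurable for every $t'>t$ in $I_k$.

Let $T_k=\sum_{t\in I_k}\tilde h_t$. We use $e^h\le1+2h$ on $[0,1]$ and condition on $\mathcal G_t$ for increasing $t$, which yields
$$
\mathbb Ee^{T_k}\le\exp\Big(\sum_{t\in I_k}\frac{2|\mathbf m|}{t-t_k+1}\Big)\le e^{4|\mathbf m|}.
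$$
Finally, $\Lambda_n^{\mathbf m}/16\le\sum_k(2^{k-1}/n)T_k$, and these coefficients sum to at most one. By convexity, $\mathbb E\exp(\Lambda_n^{\mathbf m}/16)\le e^{4|\mathbf m|}$. Markov's inequality concludes. ∎

For $h\in(0,1]$, let $J_h(r)=\sup_{|\delta|\le2C}\{r\delta-\delta^2/(4h)\}$, and let $J_0=0$. The function $J_h$ is convex, and $0\le J_h(r)\le\min(hr^2,2C|r|)$. Put
$$
Q_{h,u}(r)=(1-h)\big(ru-u^2/4\big)+J_h(r).
$$

**Lemma 4.2.** *Consider any forecaster and any residuals. With $h=h_t^{\mathbf m}$ and $u=u_t(\theta_{t-1}^{\mathbf m})$,*
$$
F_t^{\mathbf m}(r)\le F_{t-1}^{\mathbf m}+w_tQ_{h,u}(r)\qquad\text{for all }r\in\mathbb R .
$$

*Proof.* Let $\theta_0=\theta_{t-1}^{\mathbf m}$, $\theta\in\mathcal B_{\mathbf m}$ and $u'=u_t(\theta)$. If $h=0$, then $u'=u$ and the claim is clear. Suppose $h>0$. First-order optimality of $\theta_0$ on the convex set $\mathcal B_{\mathbf m}$, followed by the definition of $h$, gives
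$$
F_{t-1}^{\mathbf m}-F_{t-1}(\theta)\ge\frac14\sum_{i<t}w_i\psi_{\theta-\theta_0}(\mathbf X_i)^2\ge\frac{w_t(1-h)}{4h}(u'-u)^2 .
$$
Set $\delta=u'-(1-h)u$. This is the value at $\mathbf X_t$ of $\psi_\theta-(1-h)\psi_{\theta_0}-ha_t$, so $|\delta|\le2C$. The lemma now follows from the identity
$$
ru'-\frac{u'^2}4-\frac{1-h}{4h}(u'-u)^2=(1-h)\Big(ru-\frac{u^2}4\Big)+r\delta-\frac{\delta^2}{4h}.\qquad∎
$$

**Lemma 4.3.** *Let $\xi$ satisfy the bound (4.1). Let $h,w\in[0,1]$ and $|u|,|y|\le2C$. Then*
$$
\mathbb E\exp\big(wQ_{h,u}(\xi)/\beta_1\big)\le e^{wh}, \tag{4.2}
$$
$$
\mathbb E\exp\big(wQ_{h,u}(y+\xi)/\beta_0\big)\le e^{wh}\,(1+wyu/\beta_0). \tag{4.3}
$$

*Proof.* Let $T=|\xi|\min(|\xi|,C)/(4v)$. Chernoff's bound for $\mathbb P(|\xi|\ge c)$, with $\lambda=\min(c,C)/(2v)$, shows that $\mathbb P(T\ge x)\le2e^{-x}$. Hence $\mathbb Ee^{T/2}\le3$.

With $\lambda=1/(2\sqrt v)$, we have $\lambda^4\mathbb E\xi^4/24\le\mathbb E\cosh(\lambda\xi)-1\le e^{1/4}-1$, so $\mathbb E\xi^4\le110v^2$. By the Cauchy–Schwarz inequality, $\mathbb E[\xi^2e^{T/4}]\le20v$.

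Let $\beta\ge64v$ and $U=J_h(2\xi)/\beta$. Then $U\le h\xi^2/(16v)$ and $U\le T/4$. Therefore
$$
\mathbb Ee^U\le1+\mathbb E[Ue^U]\le1+5h/4 .
$$
By convexity, $J_h(y+\xi)\le2hy^2+\beta U/2$. Apply the Cauchy–Schwarz inequality again, and (4.1) with $\lambda=2(1-h)u/\beta$. Since $2v/\beta\le1/32$,
$$
\log\mathbb E\exp\big(Q_{h,u}(y+\xi)/\beta\big)\le\frac{5h}8+\frac{(1-h)(yu-u^2/8)+2hy^2}\beta .
$$
By Jensen's inequality, inserting the factor $w$ in the exponent multiplies this bound by $w$. Taking $y=0$ and $\beta=\beta_1$ proves (4.2).

Now take $\beta=\beta_0$. As $-yu+u^2/8+2y^2\le13C^2\le3\beta_0/8$, the left side of (4.3) is at most
$$
\exp\big(wh+b-wu^2/(8\beta_0)\big),\qquad b=wyu/\beta_0 .
$$
Here $|b|\le1/16$ and $b^2\le wu^2/(16\beta_0)$. The inequality $e^{b-b^2}\le1+b$, valid for $|b|\le1/2$, proves (4.3). ∎

**Lemma 4.4.** *Let $a$ and $g$ be forecasters. Each of the following holds with probability at least $1-e^{-x}$:*
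$$
\mathcal E(a)\le\mathcal E(g)+2G_n(a,g)+2\beta_0x, \tag{4.4}
$$
$$
\sum_tw_ty_t^2\le2\mathcal E(a)+4C^2x. \tag{4.5}
$$

*Proof.* Let $u=(g_t-a_t)(\mathbf X_t)$ and $\lambda=w_t/\beta_0$. By (4.1) and $v\lambda\le1/64$,
$$
\mathbb E_t\exp\big(-\lambda[(y_t+\xi_t)u-u^2/4]\big)\le e^B,\qquad B=-\lambda\big(y_tu-\tfrac{17}{64}u^2\big).
$$
We have $|B|\le3\lambda C|u|\le1$ and $B^2\le9\lambda u^2/64$. Hence
$$
e^B\le1+B+B^2\le1-\lambda(y_tu-u^2/2).
$$
Given the past, the mean of $2y_tu-u^2$ is $\|a_t-\psi^\star\|^2-\|g_t-\psi^\star\|^2$. Conditioning successively, we obtain
$$
\mathbb E\exp\Big(\frac{\mathcal E(a)-\mathcal E(g)-2G_n(a,g)}{2\beta_0}\Big)\le1,
$$
and Markov's inequality gives (4.4). For (4.5), argue in the same way, using $e^U\le1+2U$ for $U=w_ty_t^2/(4C^2)\in[0,1]$. ∎

The next lemma is the central one.

**Lemma 4.5.** *Fix $\mathbf m$, $\theta\in\mathcal B_{\mathbf m}$ and $\ell$, and let $\Gamma=2N(\mathbf m)+1+\Lambda_n^{\mathbf m}+x$. Each of the following holds with probability at least $1-e^{-x}$:*
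$$
G_n(a^0,\psi_\theta)\le\beta_0\Gamma, \tag{4.6}
$$
$$
G_n(\bar a,a^\ell)\le\beta_0(\ell+1+x)\qquad(\ell\ge0), \tag{4.7}
$$
$$
G_n(a^\ell,\psi_\theta)\le\beta_1\Gamma+\frac{2C^2H(\theta)}{\eta_\ell}+\frac{\eta_\ell}2\sum_tw_ty_t^2\qquad(\ell\ge1). \tag{4.8}
$$
*In (4.8), $y_t$ refers to the forecaster $a^\ell$.*

*Proof.* Keeping a single term of $W_n$ and using (2.1), we get, at either temperature,
$$
F_n(\theta)\le\beta\,(\log W_n+\Gamma-x). \tag{4.9}
$$

*Proof of (4.6).* Here $r_t=y_t+\xi_t$, so $F_n(\theta)=G_n(a^0,\psi_\theta)$. Lemma 4.2 and (4.3) give
$$
\mathbb E_tW_t\le W_{t-1}\sum_{\mathbf m'}\rho_{t-1}(\mathbf m')\Big(1+\frac{w_ty_t\,u_t(\theta_{t-1}^{\mathbf m'})}{\beta_0}\Big)=W_{t-1}.
$$
The equality holds by the definition of $a_t^0$. Thus $\mathbb EW_n\le1$, and Markov's inequality together with (4.9) proves (4.6).

*Proof of (4.7).* Apply (4.3) with $h=0$ and $u=(a_t^\ell-\bar a_t)(\mathbf X_t)$. The linear terms cancel by the definition of $\bar a_t$. Hence $\sum_\ell2^{-\ell-1}\exp(G_t(\bar a,a^\ell)/\beta_0)$ is a supermartingale started at one. Apply Markov's inequality and keep one term.

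*Proof of (4.8).* Write $\eta=\eta_\ell$. The optimality condition in (2.3) says that $\eta w_tz_t$ is a subgradient of $\beta_1\log W_t(\cdot)$ at $r_t$. We compare $r_t$ with the unobserved noise $\xi_t$. Since $r_t-\xi_t=y_t-z_t$,
$$
\beta_1\log W_t\le\beta_1\log W_t(\xi_t)+\eta w_tz_t(y_t-z_t).
$$
The function $W_t(\cdot)$ is determined by the past and $\mathbf X_t$. Lemma 4.2 and (4.2) therefore give $\mathbb E_tW_t(\xi_t)\le W_{t-1}$. So the product $\prod_tW_t(\xi_t)/W_{t-1}$ has mean at most one, and it is at most $e^x$ with probability at least $1-e^{-x}$. On this event, telescoping and (4.9) yield
$$
F_n(\theta)\le\beta_1\Gamma+\eta\sum_tw_tz_t(y_t-z_t). \tag{4.10}
$$

Next, write $\psi_\theta=\int f\,\mu(\mathrm df)$, where $\mu$ puts mass $|\theta_{jk}|/C$ on $\operatorname{sign}(\theta_{jk})C\varphi_k(x_j)$ and the remaining mass on zero. Then
$$
\mathrm{KL}(\mu,\nu)\le\log6+H(\theta)-1\le2H(\theta).
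$$
Put $\lambda_t=\eta w_tz_t/C^2$. Hoeffding's lemma gives
$$
\log\int e^{\lambda_tf(\mathbf X_t)}\mu_t(\mathrm df)\le\lambda_ta_t(\mathbf X_t)+\frac{\lambda_t^2C^2}2 .
$$
The left sides sum to $\log\int\exp(\sum_t\lambda_tf(\mathbf X_t))\,\nu(\mathrm df)$. By Jensen's inequality, this is at least $\sum_t\lambda_t\psi_\theta(\mathbf X_t)-\mathrm{KL}(\mu,\nu)$. As $w_t^2\le w_t$, we obtain
$$
\sum_tw_tz_tu_t(\theta)\le\frac{2C^2H(\theta)}\eta+\frac\eta2\sum_tw_tz_t^2. \tag{4.11}
$$

Because $Y_t-a_t(\mathbf X_t)=r_t+z_t$, the left sides of (4.10) and (4.11) add up to $G_n(a^\ell,\psi_\theta)$. The inequality $z(y-z)+z^2/2\le y^2/2$ now gives (4.8). ∎

**Proof of Theorem 2.1.** Fix $\mathbf m$ and $\theta\in\mathcal B_{\mathbf m}$. Write $N=N(\mathbf m)$, $H=H(\theta)$, $A=\|\psi_\theta-\psi^\star\|^2$ and $\bar n=\sum_tw_t=(n+1)/2$. Take $x=\log(6/\varepsilon)>1$. On the event of Lemma 4.1, $\Gamma\le66(N+x)$. For a fixed $\ell$, convexity, (4.4) and (4.7) give
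$$
\bar n\,\|\hat\psi-\psi^\star\|^2\le\mathcal E(\bar a)\le\mathcal E(a^\ell)+2\beta_0(\ell+1+2x). \tag{4.12}
$$

Suppose first that the minimum defining $\Delta(\mathbf m,\theta)$ is attained by its second entry. Take $\ell=0$. By (4.4) and (4.6), $\mathcal E(a^0)\le\bar nA+2\beta_0(\Gamma+x)$. Hence
$$
\|\hat\psi-\psi^\star\|^2\le A+\mathcal D\,\frac{(v+C^2)(N+x)}n,
$$
which is the required bound.

Otherwise, let $\eta^*=C\sqrt{H/(nA)}\in(0,\infty]$, and take the smallest $\ell\ge1$ such that $\eta=\eta_\ell\le\eta^*$. By (4.4), (4.8) and (4.5),
$$
(1-2\eta)\,\mathcal E(a^\ell)\le\bar nA+2\beta_1\Gamma+\frac{4C^2H}\eta+(4\eta C^2+2\beta_0)x .
$$
Since $\eta\le1/4$, we have $(1-2\eta)^{-1}\le1+4\eta\le2$. Also, $\beta_0(\ell+1)\le\beta_02^{\ell+1}=64C^2/\eta$. So (4.12) yields
$$
\|\hat\psi-\psi^\star\|^2\le A+\mathcal D\Big[\eta A+\frac{C^2H}{n\eta}+\frac{vN+(v+C^2)x}n\Big].
$$
The choice of $\ell$ ensures that $1/\eta\le\max\{2/\eta^*,\,4(v+C^2)/C^2\}$. Therefore
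$$
\eta A+\frac{C^2H}{n\eta}\le3C\sqrt{\frac{AH}n}+\frac{4(v+C^2)H}n .
$$
By (2.2), $vH\le v+2vN$, and the required bound follows.

In both cases $\ell$ is deterministic, and we used at most six events, each failing with probability at most $\varepsilon/6$. The expression under the infimum in the theorem is deterministic. We may thus apply the result along a minimizing sequence $(\mathbf m,\theta)$ and conclude by continuity of probability. ∎

**Proof of Theorem 2.2.** Truncating each component at a fixed index would create errors that may add up coherently under a dependent design. We use instead an unbiased random approximation, following Maurey's sampling idea (Pisier, 1981).

Write $\psi_j^\star=\sum_k\theta^\star_{jk}\varphi_k$. For $j\in S^\star$, put
$$
M_j=\max\big\{1,(nd_j/v)^{1/(2\alpha_j+1)}\big\},\qquad q_{jk}=\min\big\{1,(M_j/k)^{2\alpha_j}\big\}.
$$
Independently for all $j\in S^\star$ and $k\ge1$, include $k$ in $m_j$ with probability $q_{jk}$. Set $\theta_{jk}=\theta_{jk}^\star/q_{jk}$ if $k\in m_j$, and $\theta_{jk}=0$ otherwise. Since $\sum_kq_{jk}<\infty$ and $q_{j1}=1$, almost surely $\mathbf m$ is a model with $S(\mathbf m)=S^\star$. We bound four expectations with respect to this draw.

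First, the Cauchy–Schwarz inequality gives $\mathbb E\|\theta\|_1=\|\theta^\star\|_1\le C/5$. In particular, (A2) holds.

Second, the errors $\theta_{jk}-\theta_{jk}^\star$ are independent and centered, and $|\varphi_k|\le1$. For any design,
$$
\mathbb E\|\psi_\theta-\psi^\star\|^2\le\sum_{j,k}(\theta_{jk}^\star)^2\big(q_{jk}^{-1}-1\big)\le\sum_jd_jM_j^{-2\alpha_j}.
$$

Third, $q_{jk}$ is nonincreasing in $k$. Given $k\in m_j$, the gap between $k$ and the previous element of $m_j\cup\{0\}$ thus has mean at most $1/q_{jk}$. Jensen's inequality and comparison with an integral give
$$
\mathbb E\kappa(m_j)\le\sum_kq_{jk}\log\frac e{q_{jk}}\le M_j\Big(1+\int_1^\infty\frac{1+2\alpha_j\log t}{t^{2\alpha_j}}\,\mathrm dt\Big)\le\mathcal DM_j .
$$

Fourth, $q_{jk}^{-1}\le k^{2\alpha_j}$, $|\theta^\star_{jk}|\le\sqrt{d_j}$ and $\sum_k|\theta_{jk}^\star|(1+\log k)\le\mathcal D\sqrt{d_j}$. Hence
$$
\mathbb EH(\theta)=1+\sum_{j,k}\frac{|\theta_{jk}^\star|}C\log\Big(1+\frac{pk^2|\theta^\star_{jk}|}{q_{jk}C}\Big)\le1+\mathcal D\sum_j\frac{\sqrt{d_j}}C\log\Big(e+\frac{p\sqrt{d_j}}C\Big).
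$$

By Markov's inequality, there is a realization for which $\|\theta\|_1$, $\|\psi_\theta-\psi^\star\|^2$, $\sum_j\kappa(m_j)$ and $H(\theta)$ are all at most five times their means. Then $\theta\in\mathcal B_{\mathbf m}$. Insert it in (2.5), square, and use
$$
d_jM_j^{-2\alpha_j}+\frac{vM_j}n\le2d_j^{\frac1{2\alpha_j+1}}\Big(\frac vn\Big)^{\frac{2\alpha_j}{2\alpha_j+1}}+\frac vn.\qquad∎
$$

**Proof of Theorem 2.3.** Define $\beta_0$ and $\eta_\ell$ with $C^2$ in place of $v$. Replace each $a^\ell$, $\ell\ge1$, by forecasters $a^{\ell,k}$, $k\ge0$, run at temperature $\beta_1=64v_k$, where $v_k=2^{-k}C^2$. In (2.4), give $a^{\ell,k}$ the weight $2^{-\ell-1}/((k+1)(k+2))$.

Given $\mathbf m$, take the largest $k$ such that $v_k\ge\max\{v,\,C^2/(1+N(\mathbf m))\}$. Then (4.1) holds with $v_k$, and with $C^2$, in place of $v$. So the proof of Theorem 2.1 applies to $a^0$ and $a^{\ell,k}$, with two changes. The term $vN(\mathbf m)$ becomes $v_kN(\mathbf m)\le2vN(\mathbf m)+2C^2$. The right side of (4.7) increases by $\beta_0\log((k+1)(k+2))$. Since $k\le\log_2(1+N(\mathbf m))$, the theorem follows. ∎

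The lower bounds use two tools.

*Assouad's argument.* Let $f_1,\dots,f_M$ be orthogonal with $\|f_l\|^2=\tau$, and put $\psi_\omega=\sum_l\omega_lf_l$ for $\omega\in\{\pm1\}^M$. Suppose that the laws of the sample under any two $\omega$ differing in one coordinate are within $1/2$ in total variation. Then, for every estimator,
$$
2^{-M}\sum_\omega\mathbb E_\omega\|\tilde\psi-\psi_\omega\|^2\ge M\tau/4. \tag{4.13}
$$
Indeed, the sign of $\langle\tilde\psi,f_l\rangle$ differs from $\omega_l$ with average probability at least $1/4$, and each such error costs at least $\tau$. By Pinsker's inequality, it suffices that the Kullback–Leibler divergences be at most $1/2$. For Gaussian noise, this holds when $\tau\le\sigma^2/(4n)$.

*A dependent design.* Let $b=1+\lfloor\log_2(p/s)\rfloor$. Then $s2^{b-1}\le p$ and $\frac12\log(ep/s)\le b\le2\log(ep/s)$. Index $s2^{b-1}$ of the covariates by the pairs $(i,\chi)$, with $i\le s$, $\chi\in\{\pm1\}^b$ and $\chi_1=1$. Given random vectors $Z_1,\dots,Z_s$ in $\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_b\}\subset\mathbb R^b$, set $X_{(i,\chi)}=\langle\chi,Z_i\rangle/2$. Set the other covariates to zero.

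The vector $\mathbf X$ determines the $Z_i$, and $\varphi_3(X_{(i,\chi)})=\langle\chi,Z_i\rangle$. Hence, for every $\omega\in\{\pm1\}^{s\times b}$, the function
$$
\psi_\omega=\gamma\sum_{i\le s}\sum_{l\le b}\omega_{il}Z_{il} \tag{4.14}
$$
is additive with $s$ components, each equal to $\pm\gamma\varphi_3$. These components belong to $\mathcal W(\alpha,d)$ if $\gamma^2\le9^{-\alpha}d$.

**Proof of Theorem 3.1.** For the upper bound, enlarge $S^\star$ to have $s$ elements and integrate the tail bound of Theorem 2.2. For the lower bound, we treat the three terms separately. Below, $c>0$ depends only on $\alpha$.

*Second term.* Take the $Z_i$ independent and uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_b\}$, and let $\gamma^2=\min\{b\sigma^2/(4n),\,9^{-\alpha}d\}$. The $sb$ functions $\gamma Z_{il}$ are orthogonal, with $\tau=\gamma^2/b\le\sigma^2/(4n)$. By (4.13) and the condition on $n$, the minimax risk is at least $s\gamma^2/4\ge c\sigma^2s\log(ep/s)/n$.

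*Third term.* Take $Z_1=\dots=Z_s$, equal to each $\mathbf e_l$ with probability $1/(2n)$ and to $0$ otherwise. This is possible because $b\le2n$. Let $\gamma^2=9^{-\alpha}d$, and restrict (4.14) to matrices $\omega$ with equal rows. The $b$ functions $s\gamma Z_{1l}$ are orthogonal, with $\tau=s^2\gamma^2/(2n)$. Changing the $l$-th sign affects the sample only if $\mathbf e_l$ is observed, which has probability at most $1/2$. So (4.13) gives the lower bound $bs^2\gamma^2/(8n)\ge c\,ds^2\log(ep/s)/n$.

*First term.* Take the uniform design, $\gamma^2=\sigma^2/(2n)$ and $K=\lfloor(d/\gamma^2)^{1/(2\alpha+1)}\rfloor-1\ge0$. The functions $\gamma\varphi_k(x_j)$, for $j\le s$ and $2\le k\le K+1$, are orthogonal with $\tau=\sigma^2/(4n)$. Their signed sums belong to the class, since $\gamma^2(K+1)^{2\alpha+1}\le d$. The minimax risk is thus at least $sK\sigma^2/(16n)$. It is also at least $cs\sigma^2/n$, by the bound for the second term. Hence it is at least $cs(K+2)\sigma^2/n$, which gives the first term. ∎

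**Proof of Theorem 3.2.** Build the dependent design on the first $p-1$ covariates, so that $\frac14\log(ep/s)\le b\le2\log(ep/s)$. Let $X_p$ be independent of them and uniform on $J$ points. Put $q=s^2b/n\le1$. With probability $q$, draw the $Z_i$ independently and uniformly on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_b\}$. Otherwise set them all to zero.

Take $\gamma=C/(4s)$ in (4.14). Each $\psi_\omega$ equals some $\psi_\theta$ with $\theta\in\mathcal B_{\mathbf m}$, where
$$
N(\mathbf m)=s\log(ep/s)+s\log(3e),\qquad H(\theta)=1+\tfrac14\log\Big(1+\frac{9p}{4s}\Big).
$$
These satisfy the stated bounds. We may assume $|\tilde\psi|\le C$, since clipping does not increase the risk.

Consider first a noisy experiment. If the $Z_i$ vanish, let $Y=0$. Otherwise, let $Y\in\{\pm C\}$ have conditional mean $\psi_\omega(\mathbf X)$. Here $\tau=q\gamma^2/b=C^2/(16n)$. Two laws on $\{\pm C\}$ with means $u,u'\in[-C/4,C/4]$ have Kullback–Leibler divergence at most
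$$
\frac{(u-u')^2}{C^2-u'^2}\le\frac{16(u-u')^2}{15C^2}.
$$
The divergence between neighbouring sample laws is thus at most $4/15$. By (4.13), the average over $\omega$ of $\mathbb ER(\tilde\psi)-R(\psi_\omega)$ is at least $sbC^2/(64n)\ge\Delta_0/256$.

We now remove the noise. Given $\omega$, draw $\psi^\star(\mathbf x)$ from the above conditional law of $Y$, independently at each point of the finite support of the design. Then observe $Y_t=\psi^\star(\mathbf X_t)$. Every such $\psi^\star$ satisfies (A2), and
$$
\|\psi_\omega-\psi^\star\|^2\le q\,(5C/4)^2\le4s\Delta_0 .
$$

Add an independent test point to the sample. Outside an event of probability at most $(n+1)^2/J$, the $n+1$ values of $X_p$ are distinct. In that case, after averaging over $\psi^\star$, the $n+1$ pairs have the same law as in the noisy experiment. The average excess risks of the two experiments therefore differ by at most $8C^2(n+1)^2/J$. For $J$ large enough, some pair $(\omega,\psi^\star)$ satisfies $\mathbb ER(\tilde\psi)-R(\psi_\omega)\ge\Delta_0/512$. ∎
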